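# A Multilevel Algorithm with Cost Polynomial in the Number of Digits for Planar Poisson Control Problems with $L^1$-Control Cost and Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal control of the Poisson equation in a bounded planar Lipschitz domain, with positive $L^2$- and $L^1$-control costs, box constraints and real-analytic data. The optimal control has kinks along unknown curves, which may cross, touch or form cusps. We make no assumption on these curves. We prove that the control is approximated uniformly within $2^{-m}$ by a piecewise polynomial with curved pieces that depends on $m^C$ parameters. For rational cost parameters and bounds, a multilevel algorithm computes such an approximation in $m^C$ bit operations, given point values of the solutions of two linear problems. On the unit square these values also take polynomial time, provided the data are analytic up to the boundary and computable in polynomial time. The exponent $C$ depends on the problem. The main step is a count of the places where the kink curves degenerate, based on a Dirichlet energy estimate in the complex plane.

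**Keywords:** optimal control problems; sparse regularization; multilevel; free boundary; bit complexity

**MSC:** 49M41; 49M25; 35R35; 65Y20

## 1. Introduction

An $L^1$-control cost produces controls with small support, and it is used to decide where actuators should be placed [1]. We study the problem

$$
\begin{cases}\displaystyle\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\\[2pt]
\text{s.t. } -\Delta y=u+y_r\ \text{ in }\Omega,\qquad a\le u\le b\ \text{ a.e. in }\Omega .\end{cases}\tag{1}
$$

**Assumption 1.** *The set $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $\alpha,\beta>0$, and $-\infty<a<0<b<\infty$. The functions $y_d,y_r\in L^2(\Omega)$ are real-analytic in $\Omega$.*

Chen, Song, Chen and Xu [2] solve such problems by applying an ADMM in function space and discretizing its steps on finer and finer grids. In their experiments the discretization error dominates, and its observed order is about $1.4$. The cause is the kinks of the optimal control. The error estimates for standard finite elements [3], variational discretization [4] and postprocessing [5] are all algebraic. With an algebraic rate, $m$ correct digits cost $2^{cm}$ operations.

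For linear elliptic equations with analytic data, spectral and $hp$ methods reduce this cost to a power of $m$. Wachsmuth and Wurst [6] proved exponential convergence for planar boundary control, where the kinks are isolated points; see also [7]. In (1) the kinks lie on level sets of the adjoint state. Where its gradient does not vanish, the hodograph method [8] shows that these sets are analytic curves. It gives no information where the gradient vanishes or is very small, and nothing in Assumption 1 excludes such points.

We show that the cost is a power of $m$ nevertheless. Our contributions are the following.

- Under Assumption 1, the adjoint state is approximated within $2^{-m}$, on a fixed set containing the support of the control, by a piecewise polynomial of degree $Cm$. The pieces come from $m^C$ dyadic squares, each cut by one algebraic curve of degree $Cm$ (Theorem 1).
- If $\alpha,\beta,a,b$ are rational, a multilevel algorithm computes the optimal control within $2^{-m}$ in the maximum norm in $m^C$ bit operations (Theorem 2). It uses point values of a Green function and of the adjoint state for zero control. On the unit square these can be computed in polynomial time, for data that are analytic on the closed square and computable in polynomial time (Corollary 1).

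No strict complementarity, measure condition or regularity of the active set is assumed. To our knowledge, no such bound was known for a distributed control problem with kinks. The constant $C$ depends on the problem and is not estimated. The algorithm establishes a complexity bound and is not intended for practical use.

From [2] we take the idea of optimizing first and choosing a new discretization at each level. Alternating iteration with coarsening comes from adaptive wavelet methods [9]. Our integration lemma is an elementary relative of the analytic parametrizations of Yomdin [10] and of Binyamini and Novikov [11]; the volume of a fixed semialgebraic set is treated in [12]. The analysis uses expansions at a zero in the manner of Bers [13], Hopf's complex deformation of potentials [14], and the splitting of polynomial roots into clusters, as in [15].

Section 2 describes the algorithm. Section 3 proves the approximation and complexity theorems. Section 4 treats the unit square, and Section 5 concludes.

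## 2. A Multilevel Algorithm with Curved Cells

Let $S=(-\Delta)^{-1}$ with zero boundary values, $G=S^2$ and $q=S(y_d-Sy_r)$. For $\sigma\ge0$ put

$$F_\sigma(t)=\Pi_{[a,b]}\Big(\frac{\operatorname{sgn}(t)\max(|t|-\beta,0)}{\alpha+\sigma}\Big),\qquad F=F_0 .$$

The function $F$ is piecewise linear, with kinks in $\mathcal K=\{-\beta+\alpha a,-\beta,\beta,\beta+\alpha b\}$. It is constant on one side of each kink.

**Proposition 1.** *The optimal control is $u^*=F(p^*)$, where $p^*=q-Gu^*$, and*

$$\Delta^2p^*+F(p^*)=f^*:=-\Delta y_d-y_r\quad\text{in }\Omega.\tag{2}$$

*The control vanishes outside a finite union $\omega\subset\Omega$ of closed dyadic squares of equal size. For $\sigma\ge\|G\|$, it is the fixed point of the map $z\mapsto F_\sigma(q-Gz+\sigma z)$, which is a contraction on $L^2(\omega)$ with ratio $\sigma/(\alpha+\sigma)$.*

**Proof.** The formula for $u^*$ is the usual optimality condition [1]. It implies (2) and is equivalent to $u^*=F_\sigma(p^*+\sigma u^*)$. The function $p^*$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$, so $|p^*|<\beta$ near $\partial\Omega$. Finally, $\|\sigma-G\|\le\sigma$, and $F_\sigma$ has Lipschitz constant $1/(\alpha+\sigma)$. ∎

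Let $E(x)=|x|^2\log|x|/(8\pi)$ be the fundamental solution of $\Delta^2$, and let $G(x,y)$ be the kernel of $G$. The function $G(x,y)-E(x-y)$ is annihilated by $\Delta_x^2+\Delta_y^2$, so it is analytic in $\Omega\times\Omega$. The function $q$ is analytic in $\Omega$.

In statements about algorithms, $\alpha,\beta,a,b,\sigma$ are rational and $\omega$ is fixed. The algorithm may request $q(x)$ or $G(x,y)$ at rational points to a given number of digits. A request is charged the length of the question and the answer.

### 2.1. The Algorithm

The iterates are semialgebraic functions. The *size* of such a function is the bit length of a quantifier-free formula for its graph, with integer polynomials written densely.

In a fixed number of variables, quantifier elimination takes polynomial time. So does cylindrical algebraic decomposition (CAD), including sample points, formulas for the cells and their order [16,17]. In particular, a fixed number of sums, products and compositions takes polynomial time.

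Each iteration may raise the size to a power. We therefore compress the iterate at each level, using the following property.

**Definition 1.** *A disc or square $X$ is $(\eta,k)$-regular for a function $v$ if the following hold.*

- *(R1) There is a polynomial $W$ with $W\ge1$ on $X\cap\{v\ge\eta\}$ and $W\le-1$ on $X\cap\{v\le-\eta\}$.*
- *(R2) Let $Y\subset X$ be connected, with $v>-3\eta$ on $Y$ or $v<3\eta$ on $Y$. Then there is a polynomial $V$ with $|v-V|\le\eta$ on $Y$.*

*Here $W$ and $V$ have degree at most $k$ and are bounded by $2^k$ on $X$.*

Regularity passes to subsets. It holds trivially if $|v|\le2^k$ and $v$ oscillates by less than $\eta$ on $X$.

Below, $\mathrm{APPLY}(z,\eta)$ returns a semialgebraic function within $\eta$ of $q-Gz$, uniformly on $\omega$.

**Algorithm 1** (multilevel iteration)

*Input:* the number of levels $m$, a fixed integer $N$, and $\sigma\ge\|G\|$. Set $z=0$. For $l=2,\dots,m$, put $\eta=2^{-l}$ and perform the following steps.

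- **Step 1.** Repeat $N$ times: $z:=F_\sigma(\mathrm{APPLY}(z,\eta/N)+\sigma z)$.
- **Step 2.** Set $\tilde p=\mathrm{APPLY}(z,\eta/N)$.
- **Step 3.** Set $\hat p=\mathrm{COMPRESS}(\tilde p,\eta,Nl)$ and $z:=F(\hat p)$.

*Output:* $z$, extended by zero outside $\omega$.

**Algorithm 2** ($\mathrm{COMPRESS}(\tilde p,\eta,k)$)

Start with the squares of $\omega$. For a square $X$, try Steps 1 and 2 for each $c\in\mathcal K$.

- **Step 1.** Search for $W$ of degree at most $k$ with $W\ge\frac12$ on $X\cap\{\tilde p\ge c+2\eta\}$ and $W\le-\frac12$ on $X\cap\{\tilde p\le c-2\eta\}$.
- **Step 2.** Compute a CAD of $X$ adapted to $W$. On each cell, search for a polynomial of degree at most $k$ within $3\eta$ of $\tilde p$.
- **Step 3.** If all searches succeed for some $c$, accept $X$ and define $\hat p$ on $X$ by these polynomials. Otherwise treat the four quarters of $X$ in the same way.

### 2.2. Computation of the Subproblems

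In the next two lemmas $n\ge0$ is fixed, the input has total size $D$, and "polynomial" means polynomial in $D$ and $\log(1/\eta)$.

**Lemma 1.** *Let $f_1,\dots,f_J:[0,1]^n\times[0,1]\to[-1,1]$ be semialgebraic. In polynomial time one can compute $\ell=O(\log(1/\eta))$ and semialgebraic functions $0=t_0(x)\le\dots\le t_\nu(x)=1$ with the following property. For almost every $x$, each $f_j(x,\cdot)$ is within $\eta$ in $L^1(0,1)$ of its piecewise polynomial interpolant at $\ell+1$ equally spaced points of each interval $[t_{i-1}(x),t_i(x)]$.*

**Proof.** Multiply $(y-2)(y-3)$ by all nonzero polynomials in the formulas for the graphs $y=f_j(x,t)$. Let $P(x,t,y)$ be the square-free part of the product, and let $\mathcal R(x,t)=\operatorname{Res}_y(P,\partial_yP)$. For almost every $x$, the polynomial $\mathcal R(x,\cdot)$ is nonzero. For other $x$, use only the breakpoints $0$ and $1$.

In a complex disc free of zeros of $\mathcal R(x,\cdot)$, the roots $y(t)$ of $P$ are holomorphic and pairwise distinct. Along a real root, each factor of $P$ has constant sign. Hence $f_j(x,\cdot)$ coincides on the real diameter with one root, and this root omits the values $2$ and $3$.

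For each zero $\zeta$ of $\mathcal R(x,\cdot)$, let $c_\zeta$ be the point of $[0,1]$ nearest to $\zeta$. As breakpoints take $0$, $1$ and those points $c_\zeta\pm(8/9)^i$, $0\le i\le I$, that lie in $[0,1]$. They form a semialgebraic set of polynomial size, and a CAD sorts them.

Consider a resulting interval of length $h$. Either it lies within $(8/9)^I$ of some $c_\zeta$, or its distance from every $\zeta$ is at least $8h$. In the second case, Schottky's theorem bounds the extension of $f_j(x,\cdot)$ by an absolute constant within distance $2h$ of the interval. The interpolation error is then $O(2^{-\ell})$ by Cauchy's estimate.

The remaining intervals have total length at most $2(8/9)^I\deg\mathcal R$, and the interpolant is bounded there by $2^{O(\ell)}$. Choose $\ell$ first and then $I$. ∎

**Lemma 2.** *Given a semialgebraic $f:[0,1]^{n+1}\to[-1,1]$, one can compute in polynomial time a semialgebraic function with values in $[-1,1]$ that is within $\eta$ of $\int_0^1f(\cdot,t)\,dt$ in $L^1([0,1]^n)$.*

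**Proof.** We first prove a claim about any list $f_1,\dots,f_J:[0,1]^n\to[-1,1]$. In polynomial time one can compute a semialgebraic partition of the cube and a semialgebraic map $\xi:[0,1]^n\to[0,1]^n$, both independent of $j$, together with $L^1$-approximations of the $f_j$ that are polynomials in $\xi$ on each part.

For $n=0$ this is rational approximation of algebraic numbers. To pass from $n$ to $n+1$, apply Lemma 1. On the $i$th interval, the interpolant is a polynomial in $\tau=(t-t_{i-1})/(t_i-t_{i-1})$. Its nodal values form a list of polynomial size of semialgebraic functions of $x$. Apply the induction hypothesis to this list, with tolerance $\eta\,2^{-O(\ell)}/\nu$. Cut the cylinder over each part along the graphs of the $t_i$, and use the coordinates $(\xi(x),\tau)$. This proves the claim.

By Lemma 1, the integral of $f$ is approximated by a rational linear combination, with coefficients $2^{O(\ell)}$, of the products of $t_i-t_{i-1}$ with the nodal values. Apply the claim to these products. The combination becomes a single polynomial in $\xi$ on each part, so it has polynomial size. Finally, truncate it to $[-1,1]$. ∎

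**Proposition 2.** *For a semialgebraic $z:\omega\to[a,b]$ of size $D$, $\mathrm{APPLY}(z,\eta)$ can be computed in time polynomial in $D$ and $\log(1/\eta)$.*

**Proof.** Work on one square of $\omega$, rescaled to $[0,1]^2$. The function $H=q-Gz$ is Lipschitz there, uniformly in $z$. Let $\rho$ be the reciprocal of a large integer.

Interpolate the analytic functions $q$ and $G(x,y)-E(x-y)$ on a fixed fine partition, and interpolate $t\log t$ on dyadic intervals. Degree $O(\log(1/\rho))$ gives any fixed power of $\rho$ as the error. Two applications of Lemma 2 then give a semialgebraic $H_1$ with $\|H_1-H\|_{L^1}\le\rho^6$.

Define $H_2(x)=\sup_X\inf_XH_1$, where $X$ ranges over the axis-parallel squares of side $\rho^2$ in $[0,1]^2\cap B(x,2\rho)$. Quantifier elimination computes $H_2$. Averaging over $X$ shows that $H_2(x)\le H(x)+C\rho$.

For the opposite bound, cut a square of side $\rho$ with corner $x$ into $\rho^{-2}$ squares of side $\rho^2$. Within that square, the set $Y=\{H_1<H(x)-C\rho\}$ has measure at most $\rho^5$. It therefore contains none of the small squares. Its boundary lies on an algebraic curve of degree $D'=\operatorname{poly}(D,\log(1/\rho))$, and such a curve meets $O(D'^2/\rho)$ small squares.

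For $\rho\le D^{-C}$, some small square thus misses $Y$, and $H_2(x)\ge H(x)-C\rho$. Take also $\rho\le\eta/C$. ∎

**Proposition 3.** *Suppose that $|\tilde p-p^*|\le\eta$ on $\omega$. Algorithm 2 can be implemented so that the following hold.*

1. *Treating a square takes time polynomial in $k$, $\log(1/\eta)$, the depth of the square and the size of $\tilde p$.*
2. *On an accepted square, $|\hat p-p^*|\le4\eta$. The size of $\hat p$ there is polynomial in $k$, $\log(1/\eta)$ and the depth, independently of the size of $\tilde p$.*
3. *Every square that is $(\eta,k)$-regular for $p^*-c$, for some $c\in\mathcal K$, is accepted.*

**Proof.** Rescale the square to $[0,1]^2$. Each search is a convex feasibility problem for $O(k^2)$ coefficients. A CAD either confirms a candidate or gives a violated constraint, to any required precision.

Run the ellipsoid method [18] from a ball of radius $2^{Ck}$. Give up when the volume falls below that of a ball of radius $\eta2^{-Ck}$. The number of steps and the bit length of the candidates are polynomial in $k$ and $\log(1/\eta)$. This proves the first two assertions.

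On a regular square, the polynomial in (R1) satisfies Step 1 with margin $\frac12$, so some $W$ is found. A cell of the CAD is connected, and $W$ has constant sign on it. Hence $p^*-c>-3\eta$ on the cell, or $p^*-c<3\eta$ on the cell. By (R2), Step 2 is feasible with margin $\eta$, so it succeeds. ∎

## 3. Convergence Analysis

It remains to show that few dyadic squares fail to be regular. Put $L=\log_2(4+1/\eta)$. We write $B(x,\rho)$ for a disc in $\mathbb R^2$, $\mathbb B(x,\rho)$ for a ball in $\mathbb C^2$, and $D(s,\rho)$ for a disc in $\mathbb C$. Points of the plane are written $x=(t,s)$, and we say that $x$ lies *above* $s$.

Near a point where $p^*=c\in\mathcal K$, Equation (2) shows that one of the functions $v=\pm(p^*-c)$ satisfies

$$\Delta^2v+\kappa v_+=f,\tag{3}$$

with $\kappa=1/\alpha$ and $f=\pm(f^*-F(c))$ analytic. Rotations, dilations and multiplication of $v$ by positive constants preserve the form of (3).

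We will enclose the set where $v$ is small in thin tubes around analytic curves. Solving a linear problem with these curves as interfaces gives much thinner tubes, and $O(\log L)$ such steps reach the accuracy $\eta$. The difficulty is that one step may multiply the number of pieces by a power of $L$. Lemma 9 shows that, on average, this happens only when a tube splits.

### 3.1. Local Expansions and Layers

Consider solutions of (3) in $B(0,1)$ such that, for a real polynomial $P_0$ of degree at most $d$,

$$0\le\kappa\le\theta,\qquad |v-P_0|\le\theta\ \text{ in }B(0,1),\qquad |f-\Delta^2P_0|\le\theta\ \text{ in }\mathbb B(0,1),\tag{4}$$

with $f$ holomorphic. We write $v\in\mathcal S_d(\theta)$ if, in addition, $\sup_{B(0,1)}|P_0|=1$. Let $B_0=\overline{B(0,1/100)}$.

**Lemma 3.** *Assume (3) and (4). Let $x\in B_0$, $K\ge1$ and $0\le r\le\frac14$. Suppose that $|v|\le K\rho^d$ in $B(x,\rho)$ for $r\le\rho\le\frac12$. Then there is a polynomial $P$ of degree at most $d$ with $\sup_{B(0,1)}|P-P_0|\le CK\theta$ such that, for $r\le\rho\le\frac14$,*

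$$|v-P|\le CK\theta\rho^{d+1}\ \text{ in }B(x,\rho),\qquad|f-\Delta^2P|\le C\theta\rho^{d-3}\ \text{ in }\mathbb B(x,\rho).\tag{5}$$

*The constant $C$ depends only on $d$.*

**Proof.** Translate $x$ to $0$ and write

$$v-P_0=H-\kappa\int_{|y|<1/2}E(\cdot-y)v_+(y)\,dy.$$

Then $\Delta^2H=f-\Delta^2P_0$ in $B(0,\frac12)$, so $\|H\|_{C^{d+1}(B(0,1/4))}\le CK\theta$. Let $T$ denote Taylor expansion of degree $d$ at $0$, and put

$$P=P_0+TH-\kappa\int_{r<|y|<1/2}T[E(\cdot-y)]\,v_+(y)\,dy .$$

For $|y|\le1$ we have $|\partial^\mu E(y)|\le C|y|^{1-|\mu|}$, which bounds the coefficients of $P-P_0$. In $B(0,\rho)$, the points $|y|>2\rho$ contribute at most $CK\theta\rho^{d+1}$ to $v-P$, by Taylor's formula. The other points contribute at most $CK\theta\rho^{d+3}$.

Finally, $T[E(\cdot-y)]$ is biharmonic. Thus $f-\Delta^2P$ is obtained from $f-\Delta^2P_0$ by removing the Taylor terms of degree at most $d-4$. ∎

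**Lemma 4.** *Let $p^*(x)=c\in\mathcal K$, and let $v$ be as in (3). There is $d\ge1$ such that, for every $\theta>0$ and all small $\rho$, a positive multiple of $v(x+\rho\,\cdot)$ belongs to $\mathcal S_d(\theta)$.*

**Proof.** The function $v$ vanishes at $x$ to order at least $1$. Suppose it vanishes to order at least $d$. After a dilation, apply Lemma 3 with $P_0=0$ and $r=0$. The resulting $P$ is homogeneous of degree $d$ about $x$. If $P\ne0$, the assertion follows from (5). Otherwise $v$ vanishes to order at least $d+1$, and we repeat.

If this never stops, $v$ and $f$ vanish to infinite order at $x$. Then $f^*\equiv F(c)$ in $\Omega$, so $w=p^*-c$ satisfies $|\Delta^2w|\le|w|/\alpha$ in $\Omega$. The pair $\mathbf w=(w,\Delta w)$ satisfies $|\Delta\mathbf w|\le C|\mathbf w|$. By interior estimates, it vanishes to infinite order at $x$. Aronszajn's theorem [19] says that such a function vanishes identically. This contradicts $p^*=0\ne c$ on $\partial\Omega$. ∎

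We call functions $\gamma_1,\dots,\gamma_j$ *$M$-parallel* in a complex disc with real centre if:

- they are holomorphic and satisfy $|\gamma_i'|\le M$;
- they are real on the real diameter, with $\gamma_1<\dots<\gamma_j$ there;
- each $|\gamma_i-\gamma_{i'}|$ varies by at most a factor $2$ in the disc.

The curves $t=\gamma_i(s)$ separate *layers*, numbered $0,\dots,j$. The next estimate does not depend on the thickness of the layers.

**Lemma 5.** *For each $M$ there are $c,C>0$ with the following property. Let $\gamma_1,\dots,\gamma_j$ be $M$-parallel in $D(0,1)$, with $|\gamma_i(0)|\le c$. Let $\chi=\chi_i\in\{0,1\}$ in layer $i$, and let $0\le\kappa\le c$. Let $f_0,f_1$ be holomorphic and bounded by $1$ in $\mathbb B(0,1)$. Suppose that $|V|\le1$ and*

$$\Delta^2V+\kappa\chi V=f_0+\chi f_1\quad\text{in }B=B(0,1).$$

*Then, in $B(0,c)$, $V$ agrees on layer $i$ with a function $V_i$ that is holomorphic and bounded by $C$ in $\mathbb B(0,c)$. The functions $V_{i-1}$ and $V_i$ have the same Cauchy data on $t=\gamma_i(s)$, and they coincide if $\chi_{i-1}=\chi_i$.*

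**Proof.** For $j=0$ this is interior analyticity. Let $j\ge1$. Take a smooth cutoff $\varphi$, supported in $B(0,\frac12)$ and equal to $1$ in $B(0,\frac14)$. For small $\zeta\in\mathbb C$ and $x=(t,s)$, put

$$s^\zeta=s+\zeta\varphi(x),\qquad \delta_i=\gamma_i(s^\zeta)-\gamma_i(s).$$

In an inner layer, write $t=(1-\vartheta)\gamma_i(s)+\vartheta\gamma_{i+1}(s)$ and define

$$\Phi_\zeta(x)=\big(t+(1-\vartheta)\delta_i+\vartheta\delta_{i+1},\ s^\zeta\big).$$

In the two outer layers, shift $t$ by $\delta_1$ and $\delta_j$, respectively.

In a layer of thickness $h$, Cauchy's estimate gives $|\delta_{i+1}-\delta_i|\le C|\zeta|h$ and $|\nabla\delta_i|\le C|\zeta|$. Moreover, $|\nabla\vartheta|\le C/h$. Hence $\Phi_\zeta-\mathrm{id}$ has Lipschitz constant at most $C|\zeta|$. For real $\zeta$, $\Phi_\zeta$ is a bi-Lipschitz map of $B$ that preserves each layer.

Write $V=H+E*(1_B(f_0+\chi f_1-\kappa\chi V))$. The function $H$ is biharmonic and bounded, so it extends holomorphically to a fixed neighbourhood of $\overline{B(0,\frac12)}$. For real $\zeta$ and $|\mu|\le3$, a change of variables gives

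$$(\partial^\mu V)(\Phi_\zeta x)=(\partial^\mu H)(\Phi_\zeta x)+\int_B(\partial^\mu E)(\Phi_\zeta x-\Phi_\zeta y)\big[f_0\circ\Phi_\zeta+\chi\, f_1\circ\Phi_\zeta-\kappa\chi\,V\circ\Phi_\zeta\big](y)\det D\Phi_\zeta(y)\,dy.\tag{6}$$

For complex $\zeta$, the vector $z=\Phi_\zeta x-\Phi_\zeta y$ satisfies $z\cdot z=|x-y|^2(1+O(\zeta))$. The kernels in (6) are therefore holomorphic in $\zeta$ and bounded by $C/|x-y|$.

For $\mu=0$, (6) is a linear equation for $V\circ\Phi_\zeta$. Since $\kappa$ is small, its Neumann series extends $V\circ\Phi_\zeta$ holomorphically and boundedly to a fixed disc of values of $\zeta$. The right-hand sides for $|\mu|\le3$ then extend as well. Taking $x=(\gamma_i(0),0)$, we find that the Cauchy data of $V$ on the $i$th curve are holomorphic and bounded in a fixed disc.

The Cauchy–Kovalevskaya theorem now gives solutions $V_{i-1}$ and $V_i$ of the equations of the two adjacent layers with these data. They are holomorphic and bounded in a fixed ball. Extend $V-V_i$ from layer $i$ by zero across the curve. The extension solves a homogeneous elliptic equation with constant coefficients, so it is analytic and hence zero. The same argument applies to $V_{i-1}$. ∎

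### 3.2. The Covering Estimate and Its Reduction to Charts

Call a set *cheap* if it is covered by the concentric halves of at most $L^C$ discs that are $(\eta,CL)$-regular for $v$. Here $C$ depends only on $d$.

**Proposition 4.** *For each $d\ge0$ there is $\theta_d>0$ such that $B_0$ is cheap for every $v\in\mathcal S_d(\theta_d)$ and every $\eta>0$.*

The proof is by induction on $d$ and ends in Section 3.4. The functions $v$ are uniformly Lipschitz in $B(0,\frac12)$, so we may assume that $\eta$ is small. For $d=0$, $v$ has constant sign and solves a linear equation. Interior analyticity then gives the result.

Let $d\ge1$. Let $\lambda$ be the maximum modulus, on the unit circle, of the part of $P_0$ of degree $d$. If $\lambda$ and $\theta_d$ are small compared with $\theta_{d-1}$, a multiple of $v$ lies in $\mathcal S_{d-1}(\theta_{d-1})$, and we are done. We may thus assume that $\lambda$ is bounded below in terms of $d$. After a rotation, the coefficient of $t^d$ in $P_0$ is $\pm\lambda$.

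Choose $K$ large, and then $\theta=\theta_d$ with $K\theta\ll\lambda$. For $x\in B_0$ define

$$\delta(x)=\inf\{r:\ |v|\le K\rho^d\text{ in }B(x,\rho)\text{ for all }\rho\in[r,\tfrac12]\}\le\tfrac18 .$$

Suppose that $x_0=(t_0,s(x_0))$ satisfies $\delta(x_0)\le r$. The polynomial $P$ of Lemma 3 is bounded by $CKr^d$ in $B(x_0,r)$. Its coefficient $\lambda'$ of $t^d$ satisfies $|\lambda'|\ge\frac34\lambda$. With $\varrho=r+|s-s(x_0)|$, we obtain in $B(x_0,\frac14)$

$$|v(t,s)-\lambda'(t-t_0)^d|\le CK\big(\varrho(\varrho+|t-t_0|)^{d-1}+\theta|t-t_0|^{d+1}\big).\tag{7}$$

Consequently,

$$|t-t_0|\le C\big(r+|s-s(x_0)|+|v(t,s)|^{1/d}\big).\tag{8}$$

**Lemma 6.** *Let $I$ be an interval of length $2r$, where $\eta^2\le r\le\frac18$. Among the points of $B_0$ above $I$, those with $\delta>r$ form a cheap set, and those with $\delta\le r$ form a set of diameter at most $Cr$.*

**Proof.** If $\rho=\delta(x)>0$, then $\sup_{B(x,\rho)}|v|=K\rho^d$. Apply Lemma 3 at $(x,\rho)$. The part of $P$ of degree $d$ and the remainder contribute at most $C\rho^d$, with $C$ independent of $K$. So the lower-order terms dominate. A multiple of $v(x+\rho\,\cdot)$ therefore lies in $\mathcal S_{d-1}(C/K)$, and the factor is bounded below. For large $K$, the disc $B(x,\rho/100)$ is cheap by the induction hypothesis.

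By (8), for each $\rho\ge r$ the points above $I$ with $\delta\le\rho$ form a set of diameter at most $C\rho$. Those with $\rho/2<\delta\le\rho$ are thus covered by $O(1)$ cheap discs. Sum over the $O(L)$ dyadic values of $\rho$. ∎

To treat the points with small $\delta$, we use charts. Put

$$\varkappa=\frac1{12d(d^2+2)},\qquad\varepsilon=\frac{\varkappa}{3d}.$$

The definition involves large constants $M$ and $\Gamma$ and a small constant $A_0$, chosen in this order. Constants written $C$ or $c$ may depend on $d$ and $M$ but, until Section 3.4, not on $\Gamma$. Constants in terms of the form $O(A^{\cdots})$ may also depend on $\Gamma$. They are absorbed by decreasing $A_0$.

**Definition 2.** *A chart has a real centre $s_0$, a radius $r$ and an amplitude $A\le A_0$, where $R:=\Gamma^2r\le A_0^{2/d}$. Over $J=(s_0-R,s_0+R)$ it has $j\ge0$ tubes*

$$T_i=\{|t-\gamma_i(s)|\le h_i\},$$

*with multiplicities $n_i\ge1$, where $\sum n_i\le d$. We require the following.*

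- *(C1) The $\gamma_i$ are $M$-parallel in $D(s_0,R)$, and $h_i^d\le A$.*
- *(C2) The tubes are disjoint and lie in $\{|t|<\frac1{20}\}$. In the rest of $[-\frac1{10},\frac1{10}]\times J$ we have $|v|\ge A/(2M)$.*
- *(C3) There are holomorphic functions $e_i$ in $D(s_0,R)$, with $1/M\le|e_i|\le M$, such that*
$$|A^{-1}v(\gamma_i(s)+h_i\tau,s)-e_i(s)\tau^{n_i}|\le A^\varepsilon\qquad(s\in J,\ -1\le\tau\le1).$$
- *(C4) Either $j=1$, $n_1=d$ and $h_1^d=A$, in which case the chart is called unsplit, or $\delta\ge A^{1/d}$ at all points of $B_0$ above $J$.*

*The excess of the chart is $\sum(n_i-1)$. The chart is live if some $x_0\in B_0$ above $[s_0-r,s_0+r]$ has $\delta(x_0)\le r$.*

The tubes separate *gaps*, numbered $0,\dots,j$. By (C2), $v$ has constant sign in each gap.

### 3.3. Refinement of a Chart

Fix a live chart and a point $x_0$ as in the definition. Let $P$ be the polynomial given by Lemma 3 for $(x_0,r)$.

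**Lemma 7.** *(a) If $A^{1+1/(2d)}\le\eta\le A/(6M)$, then $B(x_0,\Gamma r)$ satisfies (R2) with $k=O(L)$.*

*(b) For $s\in D(s_0,3r)$ and $|\xi|<3$, there are holomorphic functions $\hat\gamma_i(s)$ and $U_i(\xi,s)$, and polynomials*

$$Q_i(\xi,s)=\xi^{n_i}+\sum_{l=2}^{n_i}a_{il}(s)\xi^{n_i-l}$$

*of degree $O(\log(1/A))$, all real for real arguments. At the points of $T_i$ with $|s-s_0|<3r$ they satisfy*

$$A^{-1}v(\hat\gamma_i(s)+h_i\xi,s)=U_i(\xi,s)Q_i(\xi,s)+O(A^{1/d}).\tag{9}$$

*The quantities $(\hat\gamma_i-\gamma_i)/h_i$ and $U_i/e_i-1$, and the roots of $Q_i$, are $O(A^{\varepsilon/(2d)})$. Moreover, $|\hat\gamma_i'|\le M+O(A^{\varepsilon/(2d)})$.*

**Proof.** We first construct holomorphic functions $V_0,\dots,V_j$ such that

$$v=V_i+O(A^{1+1/d})\tag{10}$$

in the part of gap $i$ inside $B(x_0,\Gamma r)$, and in the adjacent tubes for $|s-s_0|\le2\Gamma r$. If $r<A^{1/d}$, take $V_i=P$ for all $i$. Then (10) follows from (5) and (8).

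Suppose that $r\ge A^{1/d}$. By (8), these parts of the tubes lie within $C\Gamma r\ll R$ of $x_0$. On layer $i$, let $\chi=1$ if $v>0$ in gap $i$, and $\chi=0$ otherwise. The function $v_+-\chi v$ is supported in the tubes, so its $L^1$ norm in $B=B(x_0,R/2)$ is $O(A^{1+1/d})$. The equation

$$e=\kappa E*\big(1_B(v_+-\chi v-\chi e)\big)$$

has a solution with $\|e\|_\infty=O(A^{1+1/d})$, by a Neumann series. The function $V=v+e$ solves $\Delta^2V+\kappa\chi V=f$ in $B$.

Apply Lemma 5 to $V-P$, after rescaling. By (5), we obtain pieces $V_i$ of $V$ with

$$|V_i-P|\le CR^{d+1}\quad\text{in }\mathbb B(x_0,cR).\tag{11}$$

In particular, their derivatives of order $d+1$ are bounded in the half ball. This proves (10) in layer $i$.

To extend (10) across the tube, fix a real point $y$ of the $i$th curve. We have $V_{i-1}=O(A)$ in a real disc of radius $ch_i$ in the lower half of the tube near $y$. Also, $V_{i-1}$ is a polynomial of degree at most $d$ up to $O(h_i^{d+1})$ in $\mathbb B(y,Ch_i)$. Hence $V_{i-1}=O(A)$ in this complex ball.

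The difference $V_i-V_{i-1}$ has zero Cauchy data on the curve, and

$$(\Delta^2+\kappa\chi_i)(V_i-V_{i-1})=\kappa(\chi_{i-1}-\chi_i)V_{i-1}.$$

The Cauchy–Kovalevskaya estimate at scale $h_i$ gives $V_i-V_{i-1}=O(h_i^4A)$ in $\mathbb B(y,2h_i)$. This completes the proof of (10).

(a) A connected set on which $v>-3\eta$ meets no negative gap. It therefore lies in one tube, or in a run of consecutive positive gaps together with their adjacent tubes. The functions $V_i$ of such a run coincide. By (10), a Taylor polynomial of degree $O(L)$ of one $V_i$ is within $\eta$ of $v$ on the set. The case $v<3\eta$ is the same.

(b) Let $\Pi_i(\tau,s)$ be the Taylor polynomial of degree $d$ in $\tau$ of $A^{-1}V_i(\gamma_i(s)+h_i\tau,s)$. By (10), it equals $v/A$ in the tube up to $O(A^{1/d})$.

The coefficients of $\Pi_i-e_i\tau^{n_i}$ are $O(1/A)$ in $D(s_0,\Gamma r)$. By (C3), they are $O(A^\varepsilon)$ on the real diameter. The two-constants theorem bounds them by $O(A^{\varepsilon-C/\Gamma})=O(A^{\varepsilon/2})$ in $D(s_0,4r)$.

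Thus $\Pi_i$ has exactly $n_i$ roots in $|\tau|<4$, all of size $O(A^{\varepsilon/(2d)})$. Let $\bar\tau_i(s)$ be their mean, and put $\hat\gamma_i=\gamma_i+h_i\bar\tau_i$. Factor $\Pi_i(\bar\tau_i+\xi,s)=U_iQ_i$. The bound on $U_i/e_i-1$ follows from the maximum principle on $|\tau|=4$. Finally, replace the $a_{il}$ by Taylor polynomials with error at most $A$ in $D(s_0,3r)$.

It remains to bound the slopes. If the chart is not unsplit, (C4) gives $h_i\le A^{1/d}\le r$, and Cauchy's estimate suffices.

If it is unsplit, then $\hat\gamma_1=\gamma_1-\partial_t^{d-1}V_1/\partial_t^dV_1$, evaluated on the curve. Let $t=\ell(s)$ be the line on which $\partial_t^{d-1}P$ vanishes. Its slope is bounded in terms of $d$. If $V_1=P$, then $\hat\gamma_1=\ell$. Otherwise (11) gives $\hat\gamma_1=\ell+O(R^2)$. In both cases $|\hat\gamma_1'|\le|\ell'|+1\le M$. ∎

Put $g=A^\varkappa$. In $D(s_0,3r)$ define

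$$w(s)=\max\Big\{0,\ \max_{i,l}\Big(3+\frac{n_i}{l}\,\frac{\log|a_{il}(s)|}{\log(1/g)}\Big)\Big\},\qquad \mathcal O=\{s\in D(s_0,2r):w(s)<1\}.$$

If all $n_i=1$, then $w=0$. The function $w$ is subharmonic, $0\le w\le3$, and its Lipschitz constant in $D(s_0,2r)$ is at most $C/(rg^3)$. It measures how far apart the roots within a tube are.

**Lemma 8.** *Suppose that $A>\eta^2$.*

*(a) (Continuation.) For each real $s'\in\mathcal O$, there is a chart with centre $s'$, with $R'=\operatorname{dist}(s',\partial\mathcal O)/10$, with amplitude $gA$ and with the same excess. Its constant is at most $M(1+A^{\varepsilon/(4d)})$.*

*(b) (Splitting.) There is a set $Z\subset\mathbb C$ of $O(L)$ points with the following property. Let $s'\in[s_0-r,s_0+r]\setminus Z$ satisfy $w(s')>0$. Put*

$$R'=\frac{\min(r,\operatorname{dist}(s',Z))}{CL},\qquad r'=R'/\Gamma^2 .$$

*Suppose that some point of $B_0$ above $[s'-r',s'+r']$ has $\delta\le r'$. Then there is a chart with centre $s'$, radius $r'$, amplitude in $[A^{1+1/(4d)},gA]$ and smaller excess. Its constant depends only on $M$ and $d$.*

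**Proof.** (a) Use the curves $\hat\gamma_i$, the half-widths $h_ig^{1/n_i}$ and the functions $U_i(0,s)$. In $\mathcal O$ we have $|a_{il}|\le g^{2l/n_i}$. Substituting $\xi=g^{1/n_i}\tau$ in (9) gives (C3) with error $O(g^{1/d})=O(A^{3\varepsilon})$. For $|\xi|\ge g^{1/n_i}$, (9) gives (C2).

The curves have moved by a small fraction of their distances. Hence each harmonic function $\log|\hat\gamma_i-\hat\gamma_{i'}|$ oscillates by at most $\log3$ in $D(s_0,3r)$, and by at most $\log2$ in $D(s',R')$. This gives (C1). Property (C4) is inherited.

(b) Let $Z$ consist of the zeros of the discriminants, with respect to $\xi$, of the square-free parts of the $Q_i$. In the disc of radius $\min(r,\operatorname{dist}(s',Z))$ about $s'$, the roots $\xi_a(s)$ of $Q_i$ are holomorphic. Any two are either identical or nowhere equal.

Apply Harnack's inequality to $-\log|\xi_a-\xi_b|$, and recall that $\log(1/A)\le2L$. On a disc $D'$ about $s'$ that is smaller by a factor $CL$, we obtain the following. A distance $|\xi_a-\xi_b|$ that is at least $A$ at $s'$ changes by at most a factor $2$. The other distances stay below $2A$.

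*Choice of the amplitude.* For a root $\xi_a$ of $Q_i$, define

$$m_a(\rho)=\prod_b\max\big(\rho,|\xi_a(s')-\xi_b(s')|\big),$$

where $b$ runs over all roots of $Q_i$, with multiplicity. Over all tubes there are at most $d^2$ numbers $m_a(|\xi_a(s')-\xi_b(s')|)$. Hence, for some $\mu=g^{3l+2}$ with $1\le l\le d^2+1$, none of them lies in $[\mu g,\mu/g]$. The new amplitude is $\mu A$. Our choice of $\varkappa$ gives $\mu\ge A^{1/(4d)}$.

Define $\rho_a$ by $m_a(\rho_a)=\mu$. Then $\mu\le\rho_a\le\mu^{1/d}$. Since $m_a(\Lambda\rho)\le\Lambda^dm_a(\rho)$ for $\Lambda\ge1$, each distance $|\xi_a(s')-\xi_b(s')|$ is either at most $g^{1/d}\rho_a$ or at least $g^{-1/d}\rho_a$. In the first case $\rho_a$ and $\rho_b$ are comparable. The first case therefore defines an equivalence relation. Up to a factor $2$, the same alternative holds throughout $D'$.

*The new tubes.* Let $\mathcal C$ be a class with $n$ elements and mean $\xi_{\mathcal C}(s)$. Let $\rho=\rho_a$ for some $a\in\mathcal C$. For $s\in D'$ and $|\tau|\le1$,

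$$(U_iQ_i)(\xi_{\mathcal C}+\rho\tau,s)=\mu\,e(s)\big(\tau^n+O(g^{1/d})\big),\qquad e=\mu^{-1}\rho^n\,U_i(\xi_{\mathcal C},s)\prod_{b\notin\mathcal C}(\xi_{\mathc{C}}-\xi_b).$$

The function $e$ is holomorphic, and $|e|$ is comparable to $|e_i|$. For each class that is invariant under complex conjugation, take the tube with centre $\hat\gamma_i+h_i\xi_{\mathcal C}$, half-width $h_i\rho$ and multiplicity $n$. These tubes are disjoint, and (9) gives (C3).

For real $s$, a root $\xi_a$ in any other class is at distance at least $g^{-1/d}\rho_a/4$ from the real axis. So if a real $\xi$ lies outside the new tubes, its nearest root $\xi_a$ is at distance at least $c\rho_a$. It follows that $|Q_i(\xi,s)|\ge cm_a(\rho_a)=c\mu$, which gives (C2).

The distances between the new curves vary by a bounded factor in $D'$. After $D'$ is shrunk by a constant factor, they vary by at most a factor $2$. This fixes $R'$.

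*The excess.* Let $\Theta_i(s)$ be the diameter of the set of roots of $Q_i$. The roots sum to zero and $w(s')>0$, so $\Theta_i(s')^{n_i}\ge cg^3$ for some $i$. If the roots of this $Q_i$ formed one class, we would have $\Theta_i(s')^{n_i}\le\mu\le g^5$. Thus there are at least two classes, and the excess decreases.

*Slopes and (C4).* We claim that

$$h_i\Theta_i(s)\le C\delta(x)\tag{12}$$

for every $i$ and every $x\in B_0$ above a real $s\in D'$. If the old chart is not unsplit, this follows from (C4), and (C4) is inherited.

Suppose that the old chart is unsplit. Put $\varrho=\max(\delta(x)/h_1,g^{4/d})$. If $K\varrho^d\ge1/(2M)$, then (12) is immediate.

Otherwise, consider the segment through $x$ in the $t$-direction with half-length $h_1\varrho$. On it, $|v|\le KA\varrho^d$, so the segment lies in $T_1$. By (9), the monic polynomial $Q_1$ of degree $d$ is at most $C\varrho^d$ on an interval of length $2\varrho$. All its roots lie within $C\varrho$ of this interval, so $\Theta_1\le C\varrho$. Since $\Theta_1\ge cg^{3/d}$, we obtain (12).

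In the unsplit case, (12) also gives $\delta(x)\ge ch_1g^{3/d}\ge(\mu A)^{1/d}$. This is (C4) for the new chart.

Finally, apply (12) to a point with $\delta\le r'$. In the unsplit case, $\Theta_1$ varies by a bounded factor in $D'$. In the other case, $h_i\le r'$ by (C4). In both cases $|h_i\xi_{\mathcal C}|\le Cr'$ in $D'$. Cauchy's estimate now bounds the slopes of the new curves. ∎

Along any sequence of refinements there are at most $d-1$ splittings. Each step replaces $A$ by at most $A^{1+\varkappa}$. For small $A_0$, the product of the factors $1+A^{\varepsilon/(4d)}$ is therefore at most $2$. So all charts that we use have a constant $M$ bounded in terms of $d$. We fix $\Gamma$ and $A_0$ for this bound.

### 3.4. Counting the Charts

From now on, constants may also depend on $\Gamma$ and $A_0$.

A *weight* for a chart is a Lipschitz function $\phi:\mathbb C\to[0,1]$ that vanishes outside $D(s_0,r)$. Its *task* is the set $\{s\in\mathbb R:\phi(s)=1\}$, and its *energy* is $\int_{\mathbb C}|\nabla\phi|^2$. The *standard weight* is the radial function that equals $1$ in $D(s_0,r/2)$ and then decreases linearly to $0$. Its energy is an absolute constant.

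**Lemma 9.** *Let a live chart with $A>\eta^2$ and $r\ge\eta^2$ carry the weight $\phi$. There are finitely many continuations, with weights $\phi_1,\phi_2,\dots$, whose tasks are nonempty and cover $\{s\in\mathbb R:\phi(s)=1,\ w(s)=0\}$. They satisfy*

$$\sum_l\int|\nabla\phi_l|^2\le C\int|\nabla\phi|^2,\qquad\operatorname{Lip}\phi_l\le\operatorname{Lip}\phi+C\eta^{-4}.\tag{13}$$

**Proof.** Since $w$ is nonnegative and subharmonic, Caccioppoli's inequality gives

$$\int\phi^2|\nabla w|^2\le4\int w^2|\nabla\phi|^2\le36\int|\nabla\phi|^2 .$$

Hence $\psi=\phi\,(1-w)_+$ has energy at most $C\int|\nabla\phi|^2$. It vanishes outside $\mathcal O$.

By the maximum principle, each component of $\mathcal O$ is simply connected. Hardy's inequality for simply connected plane domains [20] therefore gives

$$\int_{\mathcal O}\frac{\psi^2}{\operatorname{dist}(\cdot,\partial\mathcal O)^2}\le16\int|\nabla\psi|^2 .\tag{14}$$

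The continuation at $s'$ has radius $r'=\operatorname{dist}(s',\partial\mathcal O)/(10\Gamma^2)$, which varies slowly with $s'$. Choose a maximal family of real points $s_l$ with $\psi(s_l)=1$ for which the discs $D(s_l,r_l/8)$ are disjoint. The discs $D(s_l,r_l/2)$ cover the real points where $\psi=1$, and the discs $D(s_l,r_l)$ have bounded overlap.

Let $\phi_l$ be $\psi$ times the standard weight of the $l$th continuation. The energy bound follows from (14).

The Lipschitz constant of $w$ is at most $C\eta^{-4}$. Since $w(s_l)=0$ and $|s_l-s_0|\le r$, we also have $r_l\ge c\eta^4$. These two facts give the Lipschitz bound. ∎

**Proof of Proposition 4.** *Initial charts.* Take $r$ with $\Gamma^2r=A_0^{2/d}$. Cover $[-\frac1{100},\frac1{100}]$ by finitely many intervals $[s_0-r/2,s_0+r/2]$. If no point above $[s_0-r,s_0+r]$ has $\delta\le r$, Lemma 6 applies.

Otherwise, let $x_0$ be such a point, with first coordinate $t_0$. By (7), the choices

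$$\gamma_1\equiv t_0,\qquad h_1=A_0^{1/d},\qquad e_1\equiv\lambda',\qquad A=A_0$$

define an unsplit chart. Give it the standard weight.

*Refinement.* Stop at a chart if it is not live, if $r<\eta^2$, or if $A\le\eta^2$. Otherwise cover its task in three parts.

- Points where $w=0$ are covered by Lemma 9.
- Points within $\eta^2$ of $Z$ lie in $O(L)$ intervals of length $2\eta^2$. We stop at these intervals.
- The remaining points are covered by intervals $[s'-r'/2,s'+r'/2]$ from Lemma 8(b). There are $O(L)$ points in $Z$, $O(L)$ dyadic scales, and $O(L)$ intervals for each point and scale. Thus $O(L^3)$ intervals suffice. Each one either has no point with $\delta\le r'$ above it, and we stop there, or gives a new chart, which receives the standard weight.

*The count.* A sequence of refinements has at most $C\log L$ steps. Start from a chart with the standard weight, and follow only continuations. By (13), the total energy in each generation is at most $C^{C\log L}\le L^{C'}$.

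Each continuation weight has Lipschitz constant at most $\eta^{-5}$, attains the value $1$, and is supported in a disc of radius at most $1$. It is at least $\frac12$ on a disc of radius $\eta^5/2$. By the formula for the capacity of an annulus, its energy is at least $c/L$.

Hence there are at most $L^C$ charts in all these generations. Each produces $O(L^3)$ charts by splitting. A sequence of refinements contains at most $d-1$ splittings, so the total number of charts and stopping intervals is at most $L^C$.

*The stopping cases.* It remains to show that the part of $B_0$ above each final task or stopping interval is cheap.

If its radius is at most $\eta^2$, apply Lemma 6 with $r=\eta^2$. The points that remain lie in a disc of radius $C\eta^2$, whose double is trivially regular. If there is no point with $\delta\le r$, Lemma 6 suffices.

Finally, consider a live chart with $A\le\eta^2$. By Lemma 6, it suffices to prove that $X=B(x_0,\Gamma r)$ is regular.

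In the tubes, $|v|\le\eta/2$. Thus a point with $|v|\ge\eta$ has $|t-\gamma_i(s)|\ge c\eta$ for all $i$. Form the product of the factors $t-\gamma_i(s)$ over those tubes across which $v$ changes sign. Multiply it by $\pm C\eta^{-d}$, and replace the $\gamma_i$ by Taylor polynomials of degree $O(L)$. This gives (R1).

For (R2), take the first ancestor of the chart whose amplitude $\bar A$ satisfies $\bar A^{1+1/(2d)}\le\eta$. It is not an initial chart, because $\eta$ is small. Its parent has amplitude $A_p$ with $A_p^{1+1/(2d)}>\eta$, and so

$$\bar A\ge A_p^{1+1/(4d)}\ge\eta A_0^{-1/(4d)}\ge6M\eta .$$

Lemma 7(a) applies to this ancestor. The radii decrease by a factor of at least $\Gamma^2$ at each step, so (8) shows that the ancestor's disc contains $X$. Hence (R2) holds in $X$. ∎

### 3.5. The Main Results

**Theorem 1.** *Under Assumption 1 there is a constant $C$ such that the following hold for every $m\ge2$.*

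*(a) All but at most $m^C$ dyadic squares in $\omega$ are $(2^{-m},Cm)$-regular for $p^*-c$, for some $c\in\mathcal K$. The exceptional squares have side at least $2^{-m}/C$.*

*(b) The set $\omega$ has a partition into at most $m^C$ dyadic squares with the following property. Each square $X$ has a polynomial $W_X$ of degree at most $Cm$. There is a function $p_m$ that is a polynomial of degree at most $Cm$ on each connected component of $X\cap\{W_X>0\}$, $X\cap\{W_X=0\}$ and $X\cap\{W_X<0\}$, and*

$$\|p^*-p_m\|_{L^\infty(\omega)}\le2^{-m},\qquad\|u^*-F(p_m)\|_{L^\infty(\omega)}\le2^{-m}/\alpha .$$

**Proof.** Let $\eta=2^{-m}$. Near a point where $p^*\notin\mathcal K$, the function $p^*$ is analytic by (2). A fixed disc about this point is then $(\eta,Cm)$-regular. Near a point where $p^*\in\mathcal K$, apply Lemma 4 and Proposition 4. By compactness, $\omega$ is covered by the halves of at most $m^C$ regular discs.

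Let a dyadic square of side $h$ fail to be regular. It meets one of these halves and is not contained in the corresponding full disc. That disc has radius at most $3h$. Hence each disc accounts for $O(1)$ exceptional squares of side $h$. Since $p^*$ is Lipschitz on $\omega$, all squares with $h<\eta/C$ are regular. Summing over the $O(m)$ remaining values of $h$ proves (a).

For (b), subdivide until all squares are regular. Take $W_X$ from (R1), and apply (R2) to each component. ∎

**Theorem 2.** *Suppose that Assumption 1 holds and that $\alpha,\beta,a,b$ are rational. For every sufficiently large $N$ there is a constant $C$ such that, for all $m\ge2$, Algorithm 1 returns a semialgebraic control $z$ with $a\le z\le b$ and*

$$\|z-u^*\|_{L^\infty(\Omega)}\le\frac4\alpha\,2^{-m}.$$

*It uses at most $m^C$ bit operations, including its requests for values of $q$ and $G$.*

**Proof.** We show by induction that, at the start of level $l$, the iterate has size at most $l^C$ and satisfies $\|z-u^*\|_{L^2}\le C_12^{-l}$. Here $C_1$ does not depend on $N$. For $l=2$ this is clear.

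The operator $G$ maps $L^2(\omega)$ boundedly into $L^\infty(\omega)$. By Proposition 1, Steps 1 and 2 give

$$\|\tilde p-p^*\|_{L^\infty(\omega)}\le C_2\Big(\Big(\frac{\sigma}{\alpha+\sigma}\Big)^N+\frac1N\Big)2^{-l}\le2^{-l}$$

for large $N$. These steps consist of a fixed number of polynomial-time operations, by Proposition 2. Their cost and the size of $\tilde p$ are therefore polynomial in $l$.

By Proposition 3 and Theorem 1(a), Step 3 visits polynomially many squares, all of depth $O(l)$. Its output satisfies $\|F(\hat p)-u^*\|_{L^\infty(\omega)}\le4\cdot2^{-l}/\alpha$. The size of this output is bounded by a polynomial in $l$ that does not depend on the size of $\tilde p$. This closes the induction. Summing the costs over $l\le m$ completes the proof. ∎

## 4. Example: The Unit Square

Both test problems in [2] use the Laplacian on the unit square. For this domain the required values of $q$ and $G$ can be computed directly.

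**Corollary 1.** *Let $\Omega=(0,1)^2$, and let $\alpha,\beta>0$ and $a<0<b$ be rational. Let $y_d$ and $y_r$ be analytic near $\overline\Omega$, with values computable to $m$ digits in time polynomial in $m$. Then the optimal control of (1) can be computed within $2^{-m}$ in the maximum norm in time polynomial in $m$.*

**Proof.** Let $K_t$ be the Dirichlet heat kernel of the square. Then

$$G(x,x')=\int_0^\infty tK_t(x,x')\,dt,\qquad q(x)=\int_0^\infty\!\!\int_\Omega K_t(x,x')\,(y_d-ty_r)(x')\,dx'\,dt .$$

Restricting $t$ to $[2^{-m},m]$ changes these integrals by $O(2^{-m})$. By the method of images, $K_t$ is a signed sum of Gaussians, and polynomially many terms suffice.

In each term, replace $e^{-\rho}$ by a Taylor polynomial of degree $O(m)$ for $\rho\le Cm$, and by zero for larger $\rho$. Replace the data by piecewise polynomial interpolants of degree $O(m)$. Each integrand is now semialgebraic, of polynomial size, and bounded by $2^{O(m)}$. Lemma 2 evaluates the integrals in polynomial time. Now apply Theorem 2. ∎

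The corollary covers, for example, all data built by sums and products from polynomials, exponentials, sines and cosines with polynomial-time computable constants. The resulting support of the control may have any geometry.

## 5. Conclusions

For planar Poisson control with analytic data and $\alpha,\beta>0$, the kinks caused by the $L^1$-cost and the bounds do not prevent approximation with a number of parameters polynomial in the number of digits. Given values of the solutions of two linear problems, and rational parameters, the computation is polynomial as well. No nondegeneracy of the kink curves is needed.

Several questions remain open. Our exponent depends on the orders of vanishing of $p^*-c$ and on the contraction ratio in Proposition 1, and we do not know whether a universal exponent exists. The counting argument uses one complex variable, so it does not cover three dimensions. We have also not treated variable coefficients or the case $\alpha=0$.
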